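# Disclosure Detection in Decomposable Linked Tables: How Far Division-Free Bound Propagation Can Improve on the Cell-Maxima Operator

Claude

*Autonomous unpublished manuscript*

The cell-maxima operator gives tight upper bounds on a confidential view that is linked through two released tables. With more tables it can be applied repeatedly, but the bounds become loose. This article determines, up to polylogarithmic factors, how much of the loss can be recovered by propagating upper and lower bounds through sums, differences, and comparisons, without division. For every fixed decomposable release pattern, the best nesting of the operator has a worst-case error ratio within a polylogarithmic factor of that of the best propagation scheme with polynomially many rules. This holds even if the scheme runs to convergence. For a chain of $m$ tables whose linking attributes have $n$ categories, the optimal ratio is $n^{\rho+o(1)}$, where $\rho=\lceil\log_2(m+2)\rceil-2$. Allowing $2^{n^\alpha}$ rules, for fixed $0<\alpha<1$, changes it to $n^{(1-\alpha)\rho+o(1)}$. On chains of four or more tables, every such scheme of polynomial size fails, for large $n$, to detect some nearly complete disclosure.

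(*Confidentiality; Linked Tables; Matrix Methods; Shuttle Algorithm; Tropical Circuits; Lower Bounds*)

## 1. Introduction

An organization that releases several projections of a database needs to know what they imply about the views it withholds. Chowdhury et al. (1999) answered this for two linked tables with their matrix comparative assignment (MCA) method. Its cell-maxima operator,

$$(A\,\bar\otimes\,B)_{ik}=\sum_j\min(a_{ij},b_{jk}),$$

gives tight upper bounds, and a companion cell-minima operator gives tight lower bounds. For longer sequences of tables they proposed repeating the operations. They noted that accuracy may suffer but did not quantify the loss.

An auditor could try many repairs. She could bracket the product in several ways, merge categories, or use lower bounds to sharpen upper bounds until nothing changes. The last idea underlies the shuttle algorithm (Buzzigoli and Giusti 1999, Dobra and Fienberg 2001). We ask what such repairs can achieve, and model them as division-free *propagation schemes*.

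Our main result, Proposition 3, is an unconditional lower bound on the worst-case ratio between a scheme's upper bound and the tight one. It applies to every fixed decomposable pattern and allows unequal numbers of categories. For schemes of polynomial size, nested MCA matches it up to polylogarithmic factors. When the released tables are two-way, a block version of MCA also matches it for larger schemes.

Earlier work on cell bounds concerns other situations. Dobra and Fienberg (2000) give tight formulas under decomposable releases, but for cells of the full table rather than of a withheld projection. Cox (2002) shows that several fast methods are inexact, and De Loera and Onn (2004) prove hardness, for a pattern that is not decomposable.

The closest lower bounds come from circuit complexity. Jukna and Seiwert (2020) relate approximation by $(\min,+)$ circuits to monotone Boolean complexity. Their Boolean size bound is only polynomial for our problems. Korhonen (2021) and Hertrich and Stargalla (2026) prove exponential bounds for the exact solution of other optimization problems. The connectivity bound of Karchmer and Wigderson (1990), extended by Grigni and Sipser (1992), anticipates an exponent that grows logarithmically with the length of a chain, but does not determine it. Exact exponents are known for factorizations of query results along trees (Olteanu and Závodný 2011) and for monotone arithmetic formulas (Komarath et al. 2022). Those results measure a single expression, whereas a scheme may select a different expression for each database. To our knowledge, the optimal approximation exponents obtained here are new even for ordinary $(\min,+)$ circuits.

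**An Example With Three Tables.** Consider the Patient-Condition, Condition-Doctor, and Doctor-Treatment tables

$$
PC=\begin{bmatrix}1&1&1\\1&0&0\end{bmatrix},\qquad
CD=\begin{bmatrix}1&1&0\\0&0&1\\0&0&1\end{bmatrix},\qquad
DT=\begin{bmatrix}1&0\\1&0\\1&1\end{bmatrix}.
$$

Both bracketings of $PC\,\bar\otimes\,CD\,\bar\otimes\,DT$ allow Patient 1 to have received Treatment 1 three times. The tight bound is two. Both visits to Doctor 3 were made by this patient, and one of them led to Treatment 2. The cell-minima operator discovers this fact, so subtracting its result from the patient's total repairs the upper bound. We will see that repairs of this kind barely help in the worst case.

## 2. A Model of Bound Propagation

A database is a nonnegative integer table. A *pattern* consists of a set $E$ of $m$ released projections, where table $e$ has attribute set $A_e$, and a set $C$ of jointly confidential attributes. Every attribute occurs in some released table. The attributes outside $C$ are the *linking* attributes. They form a set $V$ of size $k$, and $v\in V$ has $n_v$ categories. Write $V_e=A_e\setminus C$, and let $n\ge2$ be an upper bound on all $n_v$.

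Throughout, the pattern is fixed, and constants may depend on it. Logarithms are to base 2 unless written $\ln$.

We assume that the pattern is *decomposable*: the tables are the nodes of a tree in which those containing any given attribute form a subtree. If nonnegative integer tables on such a tree agree on the margins shared by neighbors, they are projections of one database. To construct it, attach the tables one at a time, pairing records that agree on the shared attributes.

We also assume that the pattern is *reduced*: no $A_e$ is contained in another, and each linking attribute occurs in at least two tables. This loses nothing. One can discard contained tables and sum out linking attributes that occur once, without changing any bound. Conversely, a hard database for the reduced pattern extends to the original pattern by making the removed attributes constant.

**Tight Bounds as Packings.** Fix a cell $y$ of the projection on $C$. Let $U$ be its largest value among databases with the released projections.

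A *profile* $t$ assigns a category to every linking attribute. Let $\Omega$ be the set of profiles and $N=|\Omega|$. A *relevant cell* is a pair $(e,\beta)$, where $\beta$ assigns categories to $V_e$. Its *capacity* $x(e,\beta)$ is the entry of table $e$ that agrees with $\beta$ and $y$. Table $e$ has $N_e=\prod_{v\in V_e}n_v$ relevant cells.

A profile *meets* $(e,\beta)$ if it extends $\beta$. A *packing* is a multiset of profiles that meets each relevant cell no more often than its capacity. Let $\nu(x)$ be the largest size of a packing. A *cover* is a set $K$ of relevant cells such that every profile meets one of them, and $x(K)$ is its total capacity.

**Observation 1.** $U=\nu(x)$.

The records in cell $y$ form a packing. Conversely, subtract the records $(t,y)$ of a packing from all released tables. The remainders are nonnegative and consistent, so they are projections of a database, to which we add these records back.

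**Observation 2.** Every cover has $x(K)\ge\nu(x)$, and some cover has $x(K)\le m\,\nu(x)$.

For the second statement, take the cells filled to capacity by a largest packing.

**Definition 1.** A *propagation scheme* of size $s$ has registers initialized to $+\infty$, one of which is the output. It has $s$ rules, each of the form

$$g\leftarrow\min(g,\ell)\qquad\text{or}\qquad g\leftarrow\min(g,g'+g'').$$

Here $g,g',g''$ are registers, and $\ell$ is an affine function of all released entries with integer coefficients of either sign. Rules may be applied in any order and any number of times.

Let $F_g$ be the set of affine forms derivable for $g$. These are the smallest sets with $\ell\in F_g$ for each rule of the first kind and $F_{g'}+F_{g''}\subseteq F_g$ for each rule of the second kind. The scheme's *value* is the infimum of the forms in $F_{\rm out}$, so no order of execution reports less.

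**Definition 2.** A scheme is *sound* if its value is at least $U$ on every database. Its *ratio* is the least $r$ for which its value is always at most $rU$, or $\infty$ if there is none.

A register holding zero permits copying, and lower bounds are stored with their signs reversed. A scheme can therefore add bounds of the same kind, subtract bounds of opposite kinds, and keep the better of two bounds. This covers both MCA operators and the arithmetic updates of the shuttle algorithm. It excludes division, subtraction of one computed upper bound from another, and case analysis that takes the larger of two upper bounds.

## 3. Many Linked Views: Plans and Matrices

For $I\subseteq V$, call two tables adjacent if they share an attribute of $V\setminus I$. The connected components are the *$I$-groups*. A *state* is a pair $(I,Q)$ with $Q$ an $I$-group. It is *final* if all linking attributes of $Q$ lie in $I$, in which case $Q$ is a single table.

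At any other state we may choose a *pivot* $v\notin I$ among the linking attributes of $Q$. The successor states are the pairs $(I+v,Q')$, where $Q'\subseteq Q$ is an $(I+v)$-group. A *plan* starts at all states $(\emptyset,Q)$ and chooses a pivot at each nonfinal state reached. Each linking attribute is a pivot exactly once, and each table has one final state. Plans are essentially the factorization trees of Olteanu and Závodný (2011).

**Definition 3.** For an integer $d\ge1$, put

$$\kappa_d(I,\{e\})=\prod_{v\in I\setminus V_e}\lceil n_v/d\rceil$$

at final states, and

$$\kappa_d(I,Q)=\min_v\max_{Q'}\kappa_d(I+v,Q')$$

at other states. Let $\kappa_d=\max_Q\kappa_d(\emptyset,Q)$.

If every $n_v$ equals $n$, then $\kappa_d=\lceil n/d\rceil^\rho$ for an integer $\rho$ that depends only on the pattern.

**Nested MCA.** Given a plan and an assignment $t_I$ of categories to $I$, define

$$M(I,Q;t_I)=\sum_{i=1}^{n_v}\ \min_{Q'}M(I+v,Q';t_I,i),\tag{1}$$

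where $v$ is the pivot. At a final state, $M$ is the capacity of the cell selected by $t_I$. The output is $\min_QM(\emptyset,Q)$. For a chain of tables, a plan is a bracketing and (1) is the cell-maxima product.

**Proposition 1.** *With a plan attaining $\kappa_1$, nested MCA is a sound scheme of size $n^{O(1)}$ and ratio at most $m\kappa_1$.*

**Proof.** The size bound is immediate. By induction, $M(I,Q;t_I)$ is at least the number of profiles extending $t_I$ in any packing. This gives soundness.

Take a cover $K$ with $x(K)\le m\nu(x)$. Call $(I,Q;t_I)$ *blocked* if every extension of $t_I$ meets $K$ in a table of $Q$. Some initial state is blocked. Otherwise, assignments avoiding $K$ in the separate groups could be combined, since they concern disjoint attributes. For the same reason, a blocked nonfinal state has a blocked successor for each category of its pivot.

Select a blocked term in every minimum. The result is a sum of capacities from $K$. If $(I,\{e\})$ is the final state of $e$, a cell of $e$ occurs at most once for each assignment to $I\setminus V_e$. The sum is therefore at most $\kappa_1x(K)$. □

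Larger schemes can do better by processing $d$ categories at a time.

**Proposition 2.** *Suppose every released table has at most two attributes. For each $d\ge1$ there is a sound scheme of size $n^{O(1)}2^{O(d)}$ and ratio at most $m\kappa_d$.*

**Proof.** We treat each $\emptyset$-group separately and take the minimum. A table with $V_e=\emptyset$ contributes its single capacity. In any other group, the tables with $|V_e|=2$ form a tree on the group's linking attributes. Root this tree.

A category of $v$ may be labeled *open*, or labeled with a table $e$ such that $V_e=\{v\}$ or $V_e=\{v,u\}$ for a child $u$. Categories of the root may not be open. Flag a cell $(e,i)$ if $i$ has label $e$. Flag $(e,(i,j))$ if the parent category $i$ has label $e$ and $j$ is open. Under any labeling, every profile meets a flagged cell, as one sees by following its labels down from the root.

Divide the categories of each $v$ into $\lceil n_v/d\rceil$ blocks of size at most $d$, and take a plan attaining $\kappa_d$. In (1), replace $t_I$ by one labeled block for each attribute of $I$, and replace the right side by

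$$\sum_{\text{blocks of }v}\ \min_{\text{labelings of the block}}\ \sum_{Q'}M(I+v,Q';\,\cdot\,).$$

At a final state, sum the capacities of the table's flagged cells within the chosen blocks. The size is as stated.

Fix a derived form and a profile. Following the blocks that contain the profile labels each of its categories in the group exactly once. Hence the form includes a cell that the profile meets. Observation 2 gives soundness.

Now let $K$ be as in the previous proof, and take a group that it blocks. Declare a category open if it extends over its subtree without meeting $K$. No root category is open. Every other nonopen category, like every root category, has a responsible table: either its cell there is in $K$, or all its cells leading to open child categories are. Use that table as its label. Only cells of $K$ are then flagged, and each is counted at most $\kappa_d$ times. □

## 4. A Lower Bound for Propagation Schemes

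**Proposition 3.** *Fix a reduced decomposable pattern. Suppose each confidential attribute has at least two categories and $m<n_v\le n$ for every linking attribute. Every sound scheme of size $s$ has ratio $\Omega(\kappa_d)$, where*

$$d=\lceil\log n\cdot\log(sn)\rceil.\tag{2}$$

Since $\kappa_d\ge\kappa_1/d^k$, no scheme of polynomial size improves on the ratio of the best nested MCA by more than a factor $O(\log^{2k}n)$.

The proof first removes the consistency constraints among the tables. It then converts an accurate scheme into a short search for a cell of a random cover. Finally, it shows that such a search must have many outcomes, each of which adds to the scheme's value. From now on, $d$ is given by (2).

**Embedding Arbitrary Capacities.** In each linking attribute, reserve one category $*_e$ for each table $e$, and call the others *ordinary*. In each confidential attribute, choose a category $*$ different from that of $y$.

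Let $x$ be any nonnegative integer vector on the relevant cells that use only ordinary categories. Define a database $T(x)$ with $x(e,\beta)$ copies of the following record *of type $e$*. It agrees with $(\beta,y)$ on $A_e$, has $*_e$ in all other linking attributes, and has $*$ in all other confidential attributes. The released entries are integer linear functions of $x$.

**Lemma 1.** *The tight upper bound for $T(x)$ is $\nu(x)$, computed over ordinary profiles.*

**Proof.** A record of type $f$ contributes to an ordinary relevant cell of $e$ only if $A_e\subseteq A_f$, which forces $f=e$. These cells therefore have capacities $x$. It remains to show that every other profile meets a cell of capacity zero.

Suppose that $t$ meets only positive cells and that $Z=\{v:t_v=*_f\}$ is nonempty. On any table $e$ containing an attribute of $Z$, the record $(t,y)$ agrees with a record of type $f$. Hence $e\ne f$ and $A_e\setminus A_f\subseteq Z$.

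Root the tree of tables at $f$, and choose such an $e$ farthest from $f$. Some $w\in A_e$ is absent from the parent of $e$, and hence from $f$. Thus $w\in Z$. Being a linking attribute, $w$ occurs in another table, and so in a child of $e$. This contradicts the choice of $e$. □

Substituting $T(x)$ into a sound scheme gives a scheme of the same size whose output forms satisfy

$$\ell(x)\ge\nu(x)\quad\text{for all nonnegative integer }x.\tag{3}$$

For the rest of this section, $n_v$, $\Omega$, $N$, $N_e$, and $\kappa_d$ refer to ordinary categories only. This reduces $\kappa_d$ by a factor of at most $(m+1)^k$.

By (3), all coefficients of an output form, including its constant, are nonnegative. Its *support*, the set of cells with nonzero coefficient, is a cover. Indeed, placing a large capacity on the cells met by an uncovered profile would violate (3). Writing $\ell_{e,\beta}$ for the coefficients, define the *weight* of $\ell$ as $\sum_{e,\beta}\ell_{e,\beta}/N_e$. Averaging over profiles shows that the weight is at least 1.

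**Lemma 2.** *There is a constant $c>0$ with the following property. For any counts $1\le n_v\le n$ and any scheme of size $s$ satisfying (3), there is a cover $K$ such that every output form supported in $K$ has weight at least $c\kappa_d$.*

**Proof of Proposition 3 from Lemma 2.** Put $\Lambda=\lceil c\kappa_dN\rceil$ and

$$x(e,\beta)=\begin{cases}N/N_e,&(e,\beta)\in K,\\ \Lambda,&\text{otherwise.}\end{cases}\tag{4}$$

Then $\nu(x)\le x(K)\le mN$. An output form supported in $K$ has an integer value of at least $c\kappa_dN$. Any other output form has a coefficient of at least 1 outside $K$. So every output form has value at least $\Lambda$, and the ratio is at least $c\kappa_d/m$. □

We prove Lemma 2 after two preparations.

**Parity Covers.** The covers are built from parity constraints in the manner of Tseitin (1968). Choose a table $e_0$ in an $\emptyset$-group attaining $\kappa_d$. A *color* for $v$ is a binary vector $z_v$ with an even number of ones, indexed by the tables containing $v$. Each attribute has at most $q=2^m$ colors. Colors for $V_e$ *violate* table $e$ if

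$$[e=e_0]+\sum_{v\in V_e}z_v(e)\equiv1\pmod2,$$

where brackets denote an indicator. Summing the left side over all tables shows that any choice of colors for $V$ violates some table.

A *coloring* $\chi$ gives a color $\chi_v(i)$ to every category $i$ of every $v$. Let $K(\chi)$ consist of the cells $(e,\beta)$ whose colors violate $e$. This set is a cover.

**Lemma 3.** *Suppose linking attributes are presented one at a time, in any order. There is a strategy that colors each attribute on arrival and guarantees the following. Whenever the presented set $I$ contains $V_e$ and table $e$ is violated,*

$$\prod_{v\in I\setminus V_e}\lceil n_v/d\rceil\ge\kappa_d.\tag{5}$$

**Proof.** Give an $I$-group $Q$ the parity of $[e_0\in Q]+\sum_{e\in Q}\sum_{v\in V_e\cap I}z_v(e)$. The strategy keeps exactly one group $Q$ odd. It also keeps a set $I'\subseteq I$ such that no attribute of $I\setminus I'$ occurs in $Q$ and $\kappa_d(I',Q)\ge\kappa_d$. These conditions hold initially with $I'=\emptyset$.

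When $v$ arrives, the group $P$ in which it occurs splits into $(I+v)$-groups, each having a table that contains $v$. By choosing $z_v$, we can give these groups any parities that sum to the parity of $P$. If $P\ne Q$, make them all even. If $P=Q$, add $v$ to $I'$, make a successor of largest $\kappa_d$ odd, and make the others even. The conditions are preserved.

If $V_e\subseteq I$ and $e$ is violated, then $\{e\}$ is an odd group. Thus $Q=\{e\}$ and $(I',Q)$ is final, which gives (5). □

**From a Scheme to a Search.** For each $\chi$, choose an output form $\ell_\chi$ of least weight among those supported in $K(\chi)$. If some $\chi$ has no such form, Lemma 2 holds vacuously. Otherwise, let $R$ be the largest of the chosen weights. We must show that $R=\Omega(\kappa_d)$. Since $\kappa_d\le N$, we may assume $R<N$, and in particular $k\ge1$.

**Lemma 4.** *There are a family $\mathcal W$ of $(sn)^{O(1)}$ subsets of $\Omega$ and a positive integer $H=O(\log n)$, both independent of $\chi$, with the following property. For each $\chi$, a deterministic procedure asks $H$ questions "Is $t\in W$?", with $W\in\mathcal W$, about an unknown profile $t$. It then names a cell of $K(\chi)$ that $t$ meets. At most $(\ell_\chi)_{e,\beta}$ attainable answer sequences name the cell $(e,\beta)$.*

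**Proof.** We begin by removing negative coefficients, adapting a device of Hertrich and Loho (2024, Proposition 3.2) to rules that may form cycles. Drop constant terms, and delete all rules and registers that occur in no derivation of an output form. At most $s$ registers remain.

For a remaining register $g$, substitution into such a derivation shows that a translate of $F_g$ lies in $F_{\rm out}$. The coefficient vectors in $F_g$ are thus bounded below. Let $\mu_g$ be their coordinatewise minimum. Give the two kinds of rule the *offsets*

$$\ell-\mu_g\qquad\text{and}\qquad\mu_{g'}+\mu_{g''}-\mu_g.$$

These are nonnegative integer vectors, as is $\mu_{\rm out}$. The offsets in any derivation of $\ell\in F_g$ sum to $\ell-\mu_g$.

Let $W_g$ be the set of profiles that meet the support of $\ell-\mu_g$ for every $\ell\in F_g$. For a rule of the first kind, each $t\in W_g$ meets the support of the offset. For a rule of the second kind, each $t\in W_g$ meets the support of the offset or lies in $W_{g'}\cup W_{g''}$. Otherwise, adding forms that witness $t\notin W_{g'}$ and $t\notin W_{g''}$ would show that $t\notin W_g$. Similarly, every profile meets the support of $\mu_{\rm out}$ or lies in $W_{\rm out}$, because output supports are covers.

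Take a derivation tree of $\ell_\chi$ and label each node with its set $W_g$. Add a new root with label $\Omega$ and offset $\mu_{\rm out}$. Below every node with a nonzero offset, attach a binary tree whose leaves are the cells in the support of that offset. Use one fixed tree for each rule and one for the root. Label each attached node with the set of profiles that meet a cell at or below it.

Every node now has at most three children. Except at cell leaves, its label is contained in the union of its children's labels. All labels come from a family $\mathcal W$ of at most $1+s+2mN(s+1)$ sets, independent of $\chi$. A cell $(e,\beta)$ occurs as a leaf at most $(\ell_\chi)_{e,\beta}$ times, so there are at most $RN\le N^2$ cell leaves.

The search keeps a top node whose label contains $t$, and some excluded nodes whose labels do not. The *candidates* are the cell leaves in the top node's subtree and in no excluded subtree. Descending through labels that contain $t$ shows that $t$ meets some candidate.

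Suppose there are $a\ge2$ candidates. Starting at the top, move to the child with the most candidates until at most $3a/4$ remain below the current node. More than $a/4$ then remain. Ask whether $t$ is in this node's label. Make the node the top if so, and exclude it if not.

Each question partitions the candidates into two sets of size at most $3a/4$. So one candidate remains after $O(\log n)$ questions, and different answer sequences end at different leaves. Pad the search to a common length with the question $\Omega$. □

**Counting the Outcomes.** We now show that a random search follows the strategy of Lemma 3 with constant probability. Extracting a query strategy from a protocol is the idea of Raz and McKenzie (1999), developed for randomized protocols by Göös et al. (2017). We give a direct argument because the count must preserve the exponent and the separate weights $1/N_e$.

**Proof of Lemma 2.** Choose $t$ and all colors $\chi_v(i)$ independently and uniformly, and run the search. Its transcript $\Pi$ has $2H$ symbols, with questions at odd times and answers at even times. Let $\Pi_j$ be the first $j$ symbols. The entropy of $\Pi$, in natural units, is at most

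$$b=H\ln(2|\mathcal W|)=O(d).$$

Given the preceding symbols, a question depends only on $\chi$ and an answer only on $t$. Each event $\Pi_j=\pi$ is therefore a product of a set of profiles and a set of colorings. Hence $t$ and $\chi$ are independent given $\Pi_j$. Moreover, the conditional law of $t$ changes only at even times, and that of $\chi$ only at odd times.

Put $\gamma=(2q)^{-k}$ and $D=8kq^2b/\gamma$. Write $\chi_{-v}$ for the coloring of all attributes other than $v$. At time $j$, call category $i$ of $v$

- *prominent* if $\Pr(t_v=i\mid\Pi_j)\ge1/D$;
- *biased* if $\Pr(\chi_v(i)=z\mid\Pi_j,\chi_{-v})<1/(2q)$ for some color $z$ of $v$.

*Step 1: Few categories become prominent.* Let $J_v$ be the set of categories of $v$ that are prominent at some time. Conditioning on the transcript at the first such time gives $\Pr(t_v=i)\ge\Pr(i\in J_v)/D$. Summing over $i$ gives $\mathbb E|J_v|\le D$. With $D'=4kD/\gamma=O(d)$, Markov's inequality yields

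$$\Pr(|J_v|>D'\text{ for some }v)\le\gamma/4.\tag{6}$$

*Step 2: Bias rarely comes first.* Stop the transcript when category $i$ of $v$ first becomes biased, or at its end if this never happens. The stopped transcript is a function of $\Pi$ and $\chi_{-v}$. When bias occurs, the conditional law of $\chi_v(i)$ is at total variation distance at least $1/(2q)$ from uniform. Pinsker's inequality and data processing bound the conditional mutual information as follows:

$$\mathrm{MI}(\chi_v(i);\Pi\mid\chi_{-v})\ge\frac{\Pr(i\text{ is ever biased})}{2q^2}.$$

The colors are independent, so the left sides sum over $i$ to at most $\mathrm{MI}(\chi_v;\Pi\mid\chi_{-v})\le b$.

Let $\mathcal B$ be the event that, for some $v$, category $t_v$ becomes biased and is not prominent when this first happens. If $i$ is not prominent when it first becomes biased, then $t_v=i$ has probability below $1/D$ given that stopped transcript and $\chi_{-v}$. Summing over $v$ and $i$,

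$$\Pr(\mathcal B)\le 2kq^2b/D=\gamma/4.\tag{7}$$

*Step 3: The colors often follow the strategy.* Let $I=\{v:t_v\in J_v\}$. For $v\in I$, let $\tau_v$ be the first time that $t_v$ is prominent. This time is even, possibly zero, whereas bias first occurs at an odd time. Outside $\mathcal B$, therefore, $t_v$ is not biased at time $\tau_v$.

Present the attributes of $I$ to the strategy of Lemma 3 in order of $\tau_v$, breaking ties in a fixed way. Let $\mathcal A_j$ be the event that $\chi_v(t_v)$ equals the strategy's color for each of the first $j$ attributes presented, or for all of them if there are fewer.

Fix $v$ and a time $h$. Consider the event that $\mathcal A_j$ holds, $v$ is presented in position $j+1$, $\tau_v=h$, and $t_v$ is not biased at time $h$. This event and the color prescribed for $v$ are determined by $(t,\Pi_h,\chi_{-v})$. By the product structure, conditioning on $t$ does not change the law of $\chi_v$ given $(\Pi_h,\chi_{-v})$. So on this event the prescribed color occurs with conditional probability at least $1/(2q)$.

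These events are disjoint as $v$ and $h$ vary. They cover $\mathcal A_j\setminus\mathcal B$, except where no further attribute is presented, and there $\mathcal A_{j+1}$ holds automatically. Thus

$$\Pr(\mathcal A_{j+1})\ge\frac{\Pr(\mathcal A_j)-\Pr(\mathcal B)}{2q}.$$

Since $\Pr(\mathcal A_0)=1$, we get $\Pr(\mathcal A_k)\ge\gamma-\Pr(\mathcal B)$. By (6) and (7),

$$\Pr(\mathcal A_k\text{ and all }|J_v|\le D')\ge\gamma/2.\tag{8}$$

*Step 4: Each outcome accounts for few of these profiles.* Let $(e,\beta)$ be the cell named by the search. Every profile consistent with the full transcript meets this cell. Hence $t_v$ is prominent at time $2H$ for all $v\in V_e$, and $V_e\subseteq I$. The cell lies in $K(\chi)$, so on $\mathcal A_k$ the strategy's colors violate $e$, and (5) holds.

Fix $\chi$ and an attainable answer sequence. These determine $(e,\beta)$ and all $J_v$. Suppose all $|J_v|\le D'$, and choose a constant $a\ge1$ with $D'\le ad$. For any fixed set $I$ satisfying (5), the fraction of profiles that extend $\beta$ and have $t_v\in J_v$ throughout $I\setminus V_e$ is at most

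$$\frac1{N_e}\prod_{v\in I\setminus V_e}\min\left(1,\frac{ad}{n_v}\right)
\le\frac1{N_e}\prod_{v\in I\setminus V_e}\frac{2a}{\lceil n_v/d\rceil}
\le\frac{(2a)^k}{N_e\kappa_d}.$$

There are at most $2^k$ sets $I$. By Lemma 4, the sum of $1/N_e$ over the attainable answer sequences is at most $R$. Averaging over $\chi$ and comparing with (8) gives

$$\gamma/2\le(4a)^kR/\kappa_d.$$

Thus $R=\Omega(\kappa_d)$. Take $K=K(\chi)$ for a coloring attaining $R$. □

## 5. Disclosure Detection for Chains

A *chain* of $m\ge2$ tables releases the projections on $(X_0,X_1),\ldots,(X_{m-1},X_m)$ and withholds $(X_0,X_m)$. Suppose each end attribute has at least two categories and each linking attribute has $n>m$. Put

$$\rho(m)=\lceil\log(m+2)\rceil-2.$$

| Number of tables $m$ | 2 | 3–6 | 7–14 | 15–30 |
|---|---|---|---|---|
| Exponent $\rho(m)$ | 0 | 1 | 2 | 3 |

**Corollary 1.** *For fixed $m$, the best bracketing of the cell-maxima product has ratio $O(n^{\rho(m)})$. Every sound scheme of size $s$ has ratio*

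$$\Omega\left(\left(\frac{n}{\log n\cdot\log(sn)}\right)^{\rho(m)}\right).$$

*For fixed $0<\alpha<1$, the best ratio among sound schemes of size at most $2^{n^\alpha}$ is $n^{(1-\alpha)\rho(m)+o(1)}$.*

**Proof.** A plan is a binary tree whose leaves are the tables in order. For a leaf at depth $h$, the number $|I\setminus V_e|$ is $h-1$ at either end of the chain and $h-2$ elsewhere. Suppose all these numbers are at most $\rho$. The identity $\sum_{\text{leaves}}2^{-h}=1$ gives

$$2\cdot2^{-\rho-1}+(m-2)2^{-\rho-2}\le1,$$

so $m+2\le2^{\rho+2}$.

Conversely, suppose this inequality holds. Take the complete binary tree of depth $\rho+2$, merge its first two leaves, and merge its last two. Then delete surplus interior leaves, contracting their parents. This gives a plan with exponent at most $\rho$.

Hence $\kappa_d=\lceil n/d\rceil^{\rho(m)}$ for every block size. Apply Propositions 1 and 3, and apply Proposition 2 with block size a small constant multiple of $n^\alpha$. □

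**Missed Disclosures.** Chowdhury et al. (1999) pay particular attention to positive lower bounds, which can reveal that a patient received a treatment. A *lower-bound scheme* is a propagation scheme in which $-\ell$ is a valid lower bound on the confidential cell for every output form $\ell$. It reports the largest of these bounds.

**Corollary 2.** *Fix $m\ge4$. For every lower-bound scheme of size $s$, there is a database on which the scheme reports no positive bound, although the confidential cell has a positive row total $\sigma$ and its tight lower bound is at least*

$$\left(1-O\big(\lceil n/d\rceil^{-\rho(m-1)}\big)\right)\sigma.$$

**Proof.** Let the cell be $(p,u)$, and choose another category $u'$ of $X_m$. Apply the construction of Lemma 1 to the cell $(p,u')$, with $u$ as the category $*$ of $X_m$. Use only one ordinary category of $X_1$. The first table then has a single capacity, which is the row total $\sigma$. Only $u$ and $u'$ occur in $X_m$, so the tight lower bound for $(p,u)$ is $\sigma-\nu(x)$.

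The forms $\sigma+\ell$, for $\ell\in F_{\rm out}$, therefore satisfy (3), as does the form $\sigma$. Three more rules give a scheme with exactly these output forms. Apply Lemma 2 to it, absorbing the change in size into $c$.

Attribute $X_1$ contributes a factor of 1 to $\kappa_d$. Deleting the first leaf of any plan leaves a plan for a chain of $m-1$ tables. Hence $\kappa_d=\Omega(\lceil n/d\rceil^{\rho(m-1)})$.

If $c\kappa_d\le1$, a sufficiently large implied constant makes the claimed bound nonpositive, and a single record in $(p,u')$ suffices. Otherwise, the cell of the first table is not in $K$, because the form $\sigma$ has weight 1. The capacities (4) then have $\sigma=\Lambda$, and every form satisfies $\sigma+\ell(x)\ge\Lambda$. So the original scheme reports nothing positive. The tight lower bound is at least $\Lambda-mN\ge(1-m/(c\kappa_d))\sigma$. □

Thus four tables can prove that all but an $O(\log^2n/n)$ fraction of a patient's visits involved one treatment, while a given polynomial-size scheme cannot establish even one such visit.

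## 6. Propagation Compared With Network Flow

For a chain, the relevant cells are the arcs of a layered network and the profiles are its source-to-sink paths. By Observation 1, a single maximum flow computation gives $U$. The losses in §5 are therefore limits of propagation on a problem that is itself easy.

With two tables, the matrix and linear programming methods agree. With three, Corollary 1 shows that propagation needs $2^{\Omega(n/\log n)}$ rules to stay within any constant factor. As the chain grows, the unavoidable exponent increases without bound. An auditor may still use propagation as a fast screen, since every disclosure it reports is real. Certifying that a longer chain is safe calls for an exact method.

## 7. Conclusions

For each fixed decomposable pattern, the recursion of Definition 3 determines, up to polylogarithmic factors, the best worst-case ratio of polynomial-size division-free propagation. Nested MCA attains that ratio to the same precision. For two-way tables, the recursion also determines the trade-off between accuracy and the number of rules.

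We have not closed the gap of a factor $\log n$ in block size between Propositions 2 and 3. Our proof also uses integer coefficients to bound the number of leaves in Lemma 4. Whether the same exponents hold with arbitrary positive multipliers, as in the circuits of Hertrich and Stargalla (2026), is not settled here.
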